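\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf Efficient estimation under Markovian poisoning of a gold standard process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary process with known distribution (the gold standard) is replaced, at times chosen by a hidden two-state Markov chain, by i.i.d.\ variables with unknown distribution. Under a linear independence condition, Lacour and Vandekerkhove proved central limit theorems for estimators of the transition matrix and of the unknown distribution function. We strengthen these theorems in two ways, under the same mixing assumption. First, we weaken the linear independence condition. For a Markov gold standard we cover all parameters outside two explicit families, in which identification or regular estimation is impossible. Second, we construct an estimator whose limit variance never exceeds theirs and can be smaller by an arbitrarily large factor. Under a domination condition this variance is the semiparametric efficiency bound, both for the transition matrix and for the distribution function.
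\end{abstract}

\section{Introduction}

Latent models with one known and one unspecified component arise when a reference behavior is disturbed by a phenomenon about which little can be assumed. The basic example is an i.i.d.\ sample with cumulative distribution function (cdf)
\[
F=pF^0+(1-p)F^1,
\]
where only $F^0$ is known. This model is not identifiable without a constraint. \citet{BDV} take $F^1$ symmetric, and \citet{PS} estimate the smallest admissible contamination rate.

Dependence in time can replace such constraints. For hidden Markov models (HMMs) with nonparametric emissions, identifiability is proved in \citet{GCR} and \citet{AHL}, and \citet{AGN} describe how estimation deteriorates near independence. Efficiency theory for parametric HMMs was developed by \citet{BR}, \citet{BRR} and \citet{DMR}, using the likelihood and the forgetting properties of the filter. In the semiparametric case, \citet{GRV} estimate the weights of a mixture efficiently by maximum likelihood on finer and finer histograms, and \citet{MR} do the same for the transition matrix of an HMM.

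When the hidden chain switches between processes that have their own dynamics, as in \citet{VDK}, the likelihood is no longer tractable. \citet{LV} introduce a semiparametric model of this kind, in which a known mixing process is poisoned by an unknown i.i.d.\ sequence. They fit the distribution of two consecutive observations and prove asymptotic normality of the resulting estimators (their Theorems 2 and 3). To our knowledge these are the best results for the model. They require a continuous marginal distribution and a condition called \textbf{LinInd}, which fails for all binary data, for $F^1=F^0$, and whenever two consecutive values of the gold standard are independent. They come with no lower bound.

In this paper we improve these theorems as follows.
\begin{itemize}
\item We drop continuity and replace \textbf{LinInd} by a weaker condition. For every gold standard that is not i.i.d., the new condition holds for all $F^1$ outside one line. For a Markov gold standard we determine exactly when it holds, and show that it cannot be weakened (Theorem~\ref{th:id}).
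\item We construct an asymptotically Gaussian estimator of the whole parameter (Theorems~\ref{th:theta} and~\ref{th:F}). Its limit variance is never larger than that of \citet{LV}, and the ratio of the two is unbounded (Proposition~\ref{pr:gain}).
\item Under a domination condition, no regular estimator has a smaller variance. If the gold standard is also absolutely regular, our estimator is locally asymptotically minimax (Theorem~\ref{th:opt}).
\end{itemize}
The estimator uses marginals of the gold standard of order higher than two. For a Markov gold standard these are determined by the second order marginal.

The construction belongs to the generalized method of moments of \citet{H82}. The infimum of the variance over an infinite family of moments appears in \citet{H85}, its identification with an efficiency bound for i.i.d.\ data in \citet{Ch}, and regularized weights in \citet{CF}. \citet{Su} obtains efficiency bounds for mixing processes restricted only by finitely many moment conditions; our lower bounds must instead use alternatives inside the poisoning model. We treat the observations as a loss of information from a simpler experiment, as in \citet{LY}. The idea that absolute regularity can survive conditioning on the observations comes from filtering theory, see \citet{TvH}, and our conditional central limit theorem adapts Stein's method in the form used by \citet{Bo}.

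Section~\ref{s:model} describes the model. Section~\ref{s:id} treats identifiability and defines the parametric estimator. Sections~\ref{s:an} and~\ref{s:np} give the limit theorems, and Section~\ref{s:eff} their optimality. Section~\ref{s:concl} concludes, and all proofs are in Section~\ref{s:proofs}.

\section{The poisoning model}\label{s:model}

\subsection{Observed process}

Let $X$, $Y^0$ and $Y^1$ be independent stationary processes indexed by $\mathbb Z$. The selection process $X$ is a Markov chain on $\{0,1\}$ with transition matrix
\[
\Pi_\theta=\begin{bmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{bmatrix},\qquad
\theta=(\alpha,\beta)\in(0,1)^2 .
\]
The true value $\theta^*$ lies in $\Theta=[\delta,1-\delta]^2$, where $0<\delta<1/2$. The gold standard $Y^0$ is real valued and its law is known. We denote by $F^0$ its marginal and by $G^0_S$ the law of $(Y^0_i)_{i\in S}$. The sequence $Y^1$ is i.i.d.\ with unknown cdf $F^1$. We observe $Z_1^n=(Z_1,\dots,Z_n)$, where
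\[
Z_i=(1-X_i)Y^0_i+X_iY^1_i .
\]
We identify a cdf with its measure, write $F(f)=\int f\,dF$ and $\I_x=\I_{(-\infty,x]}$, and put
\[
p=\frac{\beta}{\alpha+\beta},\qquad r=1-p,\qquad \kappa=\frac pr,\qquad \rho=1-\alpha-\beta .
\]
A star indicates evaluation at $\theta^*$. The marginal of $Z$ is $F=p^*F^0+r^*F^1$. We also need the signed measures
\[
D=F-F^0=r^*(F^1-F^0),\qquad V_k=G^0_{\{0,k\}}-F^0\otimes F^0 .
\]
Condition \textbf{LinInd} of \citet{LV} says that the cdfs of $V_1$ and $D\otimes D$ are linearly independent in $L^2(H)$, for a probability measure $H$ on $\R^2$ chosen by the user. We keep their mixing assumption.

\medskip
\noindent\textbf{Assumption Mix}: The strong mixing coefficients of $Y^0$ satisfy $\alpha^{Y^0}(k)=O(k^{-a})$ for some $a>1$.
\medskip

We may take $a<2$. By independence, the triple $(X,Y^0,Y^1)$ satisfies the same bound \citep[Section 5]{Br}.

\subsection{Local functions and their moments}

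A \emph{local function} of order $m$ is a bounded Borel map $g:\R^m\to\R$. We also write $g$ for $g(Z_1,\dots,Z_m)$, and $g\circ T^k$ for its shift by $k$. Let $\cH$ be the Hilbert space obtained by completing the local functions for
\[
\langle f,g\rangle=\sum_{k\in\mathbb Z}\cov(f,g\circ T^k),\qquad \|g\|^2=\langle g,g\rangle .
\]
It is a closed subspace of the space $\bar\cH$ built in the same way from $(X,Y^0,Y^1)$. Let $\mathbb W$ be the centered Gaussian process on $\bar\cH$ with covariance $\langle\cdot,\cdot\rangle$. Define
\[
\hat P_ng=\frac1n\sum_{k=0}^{n-1}g\circ T^k,\qquad \Sn g=\sqrt n(\hat P_ng-\E g),\qquad \hat F_n(x)=\hat P_n\I_x,
\]
where in $\hat P_n$ times outside $\{1,\dots,n\}$ are read modulo $n$. This convention changes $\hat P_ng$ by $O(m\|g\|_\infty/n)$, which is negligible everywhere below. Under \textbf{Mix}, Ibragimov's central limit theorem gives $\Sn g\rightsquigarrow\mathbb W(g)$, jointly for finitely many local functions.

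As in \citet{LV}, we parametrize by $(\theta,F)$ and set $F^1_\theta=F^0+(F-F^0)/r$, which may be a signed measure. The expectation of $g$ in the model is then
\begin{equation}\label{eq:M}
M_g(\theta,F)=\sum_{S\subset\{1,\dots,m\}}\P_\theta\big(\{1\le i\le m:X_i=0\}=S\big)\int g\,d\big(G^0_S\otimes(F^1_\theta)^{\otimes S^c}\big).
\end{equation}
At the true parameter, its derivative in a direction $(t,\dot F)$ with $\dot F(\R)=0$ is $b_g^\top t+\dot F(\phi_g)$, where
\[
b_g=\nabla_\theta M_g(\theta^*,F),\qquad
\phi_g(z)=\frac1{r^*}\sum_{i=1}^m\E\big[X_i\,g(Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_m)\big].
\]
We consider $\phi_g$ modulo constants. If $m=1$, then $b_g=0$ and $\phi_g=g$.

\subsection{Local alternatives}

A \emph{direction} is a pair $v=(t,h)$, where $t\in\R^2$ and $h$ is bounded with $F^1(h)=0$. Let $\P_{n,v}$ be the law of $Z_1^n$ for the parameter $(\theta^*+t/\sqrt n,\,(1+h/\sqrt n)F^1)$. A \emph{target} $\psi$ is a finite linear combination of $\alpha$, $\beta$ and values $F^1(x)$. Its value under $\P_{n,v}$ is $\psi_{n,v}=\psi^*+\dot\psi(v)/\sqrt n$, with $\dot\psi$ linear. An estimator $\hat\psi_n$ is \emph{regular} if $\sqrt n(\hat\psi_n-\psi_{n,v})$ converges under $\P_{n,v}$ to a law that does not depend on $v$.

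\section{Identifiability and parametric estimation}\label{s:id}

We ask only that the moments \eqref{eq:M} determine $\theta^*$, globally and to first order.

\medskip
\noindent\textbf{Assumption Id}: If $\theta\in\Theta$ and $M_g(\theta,F)=\E g$ for all local $g$, then $\theta=\theta^*$. Moreover, the vectors $b_g$ span $\R^2$.

\begin{theorem}\label{th:id}
Assume {\rm\textbf{Mix}}.
\begin{enumerate}
\item[(i)] {\rm\textbf{LinInd}} implies {\rm\textbf{Id}}.
\item[(ii)] If $Y^0$ is not i.i.d., there is a line through $F^0$ in the space of signed measures, depending only on the law of $Y^0$, such that {\rm\textbf{Id}} holds for every $\theta^*$ and every $F^1$ outside this line.
\item[(iii)] If $Y^0$ is a Markov chain, {\rm\textbf{Id}} fails in exactly two cases:
\begin{enumerate}
\item[(E1)] $Y^0$ is i.i.d., and either $F^1=F^0$ or $\rho^*=0$;
\item[(E2)] $\rho^*=0$, $F^1=F^0(\cdot\mid A)$ for a set $A$ with $0<F^0(A)<1$, and $V_1=-(F^1-F^0)^{\otimes2}$.
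\end{enumerate}
In case (E1), $\theta^*$ is not identifiable in $(0,1)^2$. In case (E2), neither $\alpha$ nor $\beta$ has a regular estimator.
\end{enumerate}
\end{theorem}

In case (E2) the gold standard is never outside $A$ twice in a row, and the poison always falls in $A$. The observations then carry no first order information on the dependence between adjacent selections.

We now define the estimator. Let $g_1,g_2,\dots$ list all the functions $\I_{q_1}\otimes\dots\otimes\I_{q_m}$ with $m\ge1$ and rational $q_i$, in such a way that $g_j$ has order at most $j$. Choose integers
\[
J=J_n\to\infty,\qquad J_n=O\big((\log n)^{1/3}\big).
\]
The empirical deviation is the vector
\[
\Delta_n(\theta)=\big(\hat P_ng_j-M_{g_j}(\theta,\hat F_n)\big)_{j\le J},
\]
and the preliminary estimator $\tilde\theta_n$ is a measurable minimizer of its Euclidean norm $|\Delta_n(\theta)|$ over $\Theta$.

For $g_j=\I_{q_1}\otimes\dots\otimes\I_{q_m}$, the moment $M_{g_j}$ is an explicit polynomial in $F(q_1),\dots,F(q_m)$. If $\partial_i$ is the derivative in the $i$th of these variables, then $\phi_{g_j}=\sum_i(\partial_iM_{g_j})\I_{q_i}$. Put $e_j=g_j-\phi_{g_j}$ and
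\[
B=(b_{g_j}^\top)_{j\le J}\in\R^{J\times2},\qquad \Gamma=(\langle e_j,e_k\rangle)_{j,k\le J},\qquad \gamma(x)=(\langle e_j,\I_x\rangle)_{j\le J},
\]
\begin{equation}\label{eq:KQ}
W=(\Gamma+I/J)^{-1},\qquad K=(B^\top WB)^{-1}B^\top W,\qquad Q=W(I-BK).
\end{equation}
The empirical versions, marked with a hat, are obtained by evaluating the derivatives of $M_{g_j}$ at $(\tilde\theta_n,\hat F_n)$ and by replacing $\langle f,g\rangle$ with
\[
\sum_{|k|\le\ell}\big[\hat P_n(f\cdot g\circ T^k)-\hat P_nf\,\hat P_ng\big],\qquad \ell=\lfloor n^{1/5}\rfloor .
\]
Our estimators of $\theta^*$ and of the marginal $F$ are
\begin{equation}\label{eq:est}
\hat\theta_n=\tilde\theta_n+\hat K\Delta_n(\tilde\theta_n),\qquad
\check F_n(x)=\hat F_n(x)-\hat\gamma(x)^\top\hat Q\,\Delta_n(\tilde\theta_n).
\end{equation}
If an inverse does not exist, or if $\hat\theta_n\notin(0,1)^2$, we use $(\tilde\theta_n,\hat F_n)$ instead.

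\section{Asymptotic normality}\label{s:an}

Let $b\in\R^2$ and let $\phi$ be a bounded Borel function on $\R$. A local function $g$ is a \emph{gradient of type} $(b,\phi)$ if $b_g=b$ and $\phi_g=\phi$. Let $\cN$ be the closure in $\cH$ of the gradients of type $(0,0)$. Adding such a function to a gradient changes its variance but not its type, so we look for the best possible correction.

\begin{proposition}\label{pr:proj}
Assume {\rm\textbf{Mix}} and {\rm\textbf{Id}}. The closure in $\cH$ of the gradients of type $(b,\phi)$ is $\iota(b,\phi)+\cN$, for a unique $\iota(b,\phi)$ orthogonal to $\cN$. The map $\iota$ is linear. The finite sums $\phi+\sum_jc_je_j$ with $\sum_jc_jb_{g_j}=b$ are dense in this closure.
\end{proposition}

Put $\iota_\alpha=\iota((1,0)^\top,0)$ and $\iota_\beta=\iota((0,1)^\top,0)$, and let $\Sigma_*$ be their Gram matrix.

\begin{theorem}\label{th:theta}
Under {\rm\textbf{Mix}} and {\rm\textbf{Id}},
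\[
\sqrt n(\hat\theta_n-\theta^*)\rightsquigarrow N(0,\Sigma_*),\qquad n\to\infty .
\]
\end{theorem}

Here $F$ may have atoms, and $\theta^*$ may lie on the boundary of $\Theta$.

\section{Nonparametric estimation}\label{s:np}

Since $F^1=F^0+(1+\kappa^*)(F-F^0)$, we set
\[
\hat F^1_n=F^0+\big(1+\hat\beta_n/\hat\alpha_n\big)(\check F_n-F^0),\qquad
\iota_x=\iota\big(D(x)\nabla\kappa(\theta^*),\,\I_x/r^*\big).
\]
We invert $\check F_n$ instead of $\hat F_n$ because the higher order moments also carry information about the marginal.

\begin{theorem}\label{th:F}
Under {\rm\textbf{Mix}} and {\rm\textbf{Id}},
\[
\sqrt n\big(\hat\theta_n-\theta^*,\ \hat F^1_n-F^1\big)\rightsquigarrow\big(\mathbb W(\iota_\alpha),\mathbb W(\iota_\beta),(\mathbb W(\iota_x))_{x\in\R}\big)
\]
in $\R^2\times\ell^\infty(\R)$, and the limit is tight. The resulting estimator of every target is regular.
\end{theorem}

For a target $\psi$, let $\iota_\psi$ be the corresponding combination of $\iota_\alpha$, $\iota_\beta$ and the $\iota_x$. Our estimator of $\psi$ has limit variance $\|\iota_\psi\|^2$.

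\section{Efficiency}\label{s:eff}

\subsection{Comparison with the second order contrast}

Let $\sigma^2_H(\psi)$ be the limit variance of the estimator of $\psi$ in \citet[Theorems 2 and 3]{LV}, with weight measure $H$.

\begin{proposition}\label{pr:gain}
\begin{enumerate}
\item[(i)] Under the assumptions of those theorems, $\|\iota_\psi\|^2\le\sigma_H^2(\psi)$ for every target $\psi$.
\item[(ii)] Let $Y^0$ be the Gaussian AR(1) process with marginal $N(0,1)$ and coefficient $\varphi>0$. Fix a continuous $F^1\neq F^0$ with $dF^0/dF^1$ bounded, an interior point $\theta^*$ with $\rho^*\ne0$, and $x$ with $F^1(x)\ne F^0(x)$. As $\varphi\to0$, every $\|\iota_\psi\|$ stays bounded, whereas
\[
\sigma^2_H(\alpha)+\sigma_H^2(\beta)\ge c\varphi^{-2},\qquad \sigma^2_H(F^1(x))\ge c\varphi^{-2}
\]
for all $H$ satisfying {\rm\textbf{LinInd}}, with $c>0$ independent of $H$ and $\varphi$.
\end{enumerate}
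\end{proposition}

Thus, in this example, the loss of precision caused by a weakly dependent gold standard comes from the use of consecutive pairs and can be avoided.

\subsection{Lower bounds}

Let $\varrho(k)$ be the maximal correlation between the two variables $Y^0_0$ and $Y^0_k$.

\medskip
\noindent\textbf{Assumption Dom}: $F^0\ll F^1$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $dF^0/dF^1$ is bounded and $\sum_k\varrho(k)<\infty$;
\item[(b)] $Y^0$ is a Markov chain whose transition density with respect to $F^0$ is bounded and bounded away from zero.
\end{enumerate}

If $Y^0$ is Gaussian or takes finitely many values, then $\varrho(k)=O(\alpha^{Y^0}(k))$, so the series in (a) converges under \textbf{Mix}. Case (b) puts no restriction on the tails of $F^1$.

\begin{theorem}\label{th:opt}
Assume {\rm\textbf{Mix}}, {\rm\textbf{Id}} and {\rm\textbf{Dom}}, and let $\psi$ be a target.
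\begin{enumerate}
\item[(i)] The limit law of every regular estimator of $\psi$ has variance at least $\|\iota_\psi\|^2$.
\item[(ii)] If $Y^0$ is also absolutely regular, at any rate, this limit law is the convolution of $N(0,\|\iota_\psi\|^2)$ with a probability measure. Moreover, for every estimator $\hat\psi_n$ and every continuous nondecreasing $L:\R_+\to\R_+$,
\[
\sup_{\mathcal V}\ \liminf_{n\to\infty}\ \max_{v\in\mathcal V}\ \E_{n,v}L\big(\sqrt n|\hat\psi_n-\psi_{n,v}|\big)\ \ge\ \E L\big(|\mathbb W(\iota_\psi)|\big),
\]
where $\mathcal V$ ranges over finite sets of directions.
\item[(iii)] If {\rm\textbf{Dom}} is weakened to $F^0\ll F^1$, then (i) and (ii) remain true for all estimators that see each $Z_i$ only through a fixed finite partition of $\R$, however fine.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:F}, our estimator attains the variance bound, and it attains the minimax bound for bounded $L$.

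\section{Concluding remarks}\label{s:concl}

We have shown that explicit moments of growing order give a $\sqrt n$-consistent estimator in the poisoning model, under a condition that is sharp for Markov gold standards. Under \textbf{Dom}, this estimator is efficient although it never evaluates the likelihood.

Several questions remain. We do not prove optimality among all estimators without \textbf{Dom}. In particular, for a Gaussian AR(1) gold standard with a Gaussian poison of smaller variance, as in the simulations of \citet{LV}, Theorems~\ref{th:theta} and~\ref{th:F} and Proposition~\ref{pr:gain}(i) apply, but our only lower bound is Theorem~\ref{th:opt}(iii). Our results are asymptotic and do not say which moments to use for a given sample size. Finally, we do not treat time-dependent poisoning.

\section{Proofs}\label{s:proofs}

Assumption \textbf{Mix} holds throughout. The constants $C,c,\eta>0$ may change from line to line and may depend on the true parameter, but not on $n$. We write $\|\cdot\|_q$ for the norm of $L^q(\P)$.

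Suppose that local functions $f_l$ of a fixed order converge boundedly and pointwise to $g$. By dominated convergence, so do $M_{f_l}$, $b_{f_l}$ and $\phi_{f_l}$, and $f_l\to g$ in $\cH$. By the monotone class theorem, \textbf{Id} is therefore unchanged if it is stated for the $g_j$ only.

\subsection{Proof of Theorem~\ref{th:id}}

Call a function of $\theta$ \emph{accessible} if it equals $M_g(\cdot,F)$ for some local $g$. These functions form a vector space. Assumption \textbf{Id} says that they separate $\theta^*$ from every other point and that their gradients at $\theta^*$ span $\R^2$. We use the smooth coordinates $(p,\rho)$, in which $\alpha=r(1-\rho)$ and $\beta=p(1-\rho)$.

For a finite nonempty set $S$, let
\[
\pi_S=\P_\theta(X_i=0,\ i\in S)=p\prod_k(p+r\rho^k),
\]
where $k$ runs over the differences between successive points of $S$. Write $\pi_k=\pi_{\{0,k\}}$. Conditioning on $X$ and $Y^0$ gives two identities for products over $i\in S$ of bounded functions:
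\begin{align}
M_{\otimes(f_i-D(f_i))}(\theta,F)&=\E_\theta\prod_{i\in S}\big[(1-X_i)f_i(Y_i^0)+(X_i/r-1)D(f_i)\big] &&\text{if all }F^0(f_i)=0,\label{eq:c0}\\
M_{\otimes f_i}(\theta,F)&=\pi_S\,\E\prod_{i\in S}f_i(Y^0_i)&&\text{if all }F^1_\theta(f_i)=0.\label{eq:c1}
\end{align}
Since $\cov_\theta(X_0,X_k)=pr\rho^k$, identity \eqref{eq:c0} shows that the model distribution of $(Z_0,Z_k)$ is
\begin{equation}\label{eq:pair}
F\otimes F+\pi_kV_k+\kappa\rho^kD\otimes D .
\end{equation}
So $\pi_k$ and $\kappa\rho^k$ are accessible when $V_k$ and $D\otimes D$ are linearly independent, and $\kappa\rho^k$ is accessible when $V_k=0\ne D$.

\medskip\noindent\emph{Proof of (i).} This is the computation of \citet[Proposition 1]{LV}. Both $y=\kappa\rho$ and $\pi_1=p^2+r^2y$ are accessible, and $(p,y)$ are smooth coordinates. For two parameters with the same $y$,
\[
\pi_1-\pi_1'=(p-p')\big[p(1-\rho)+p'(1-\rho')\big].
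\]
The bracket is positive, which gives both parts of \textbf{Id}.

\medskip\noindent\emph{Proof of (ii).} If $V_k\neq0$, the measures $D$ for which $V_k$ and $D\otimes D$ are linearly dependent lie on one line through $0$. So the proof of (i) settles the case $V_1\ne0$. If $V_1=0$, then $\kappa\rho$ and $\kappa\rho^2$ are accessible for all $D$ outside one line. When $\rho^*\ne0$ they give \textbf{Id}.

When $\rho^*=0$, the function $\kappa\rho$ reduces both parts of \textbf{Id} to the curve $\rho=0$. On that curve $X$ is i.i.d., and \eqref{eq:c0} equals $p^{|S|}\E\prod f_i(Y_i^0)$. Since $Y^0$ is not i.i.d., this expectation is nonzero for some $S$ and some centered $f_i$. Hence \textbf{Id} holds.

\medskip\noindent\emph{Proof of (iii).} Suppose first that $Y^0$ is i.i.d. If $D\ne0$ and $\rho^*\neq0$, we use $\kappa\rho$ and $\kappa\rho^2$ as above. Otherwise $Z$ is i.i.d.\ with marginal $F$. Every $(\theta,F^1_\theta)$ with $\rho=0$ gives this same law, and $F^1_\theta$ is a probability measure when $r\ge r^*$. This is case (E1).

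From now on $Y^0$ is Markov and not i.i.d., so $V_1\neq0$. By the proof of (i), only two cases remain.

\smallskip\noindent\emph{Case $D=0$.} Choose centered $f,f'$ with $V_1(f\otimes f')\ne0$. By \eqref{eq:c1}, $p(1-\alpha)$ is accessible. If some product of centered functions of $Y_1^0,Y_2^0,Y_3^0$ has nonzero mean, so is $p(1-\alpha)^2$. Otherwise let $u(y)=f(y)\E[f'(Y^0_4)\mid Y^0_3=y]$. Writing $u$ as its mean plus a centered function, we get
\[
\E[f(Y^0_1)f'(Y^0_2)f(Y^0_3)f'(Y^0_4)]=\E[f(Y^0_1)f'(Y^0_2)u(Y^0_3)]=V_1(f\otimes f')^2\ne0,
\]
so $p(1-\alpha)^3$ is accessible. Either way the coordinates $(p,\alpha)$ are smooth functions of accessible ones, and \textbf{Id} holds.

\smallskip\noindent\emph{Case $V_1=c_0(F^1-F^0)^{\otimes2}\neq0$.} The inequality $|V_1(A\times A')|\le F^0(A)$ shows that $F^1=(1+w)F^0$ with $w$ bounded. The chain $Y^0$ is then reversible, with transition density $1+c_0w(x)w(y)$. Put $\lambda=c_0F^0(w^2)$ and $\tau=1/(r^{*2}F^0(w^2))$. Then $V_k=\tau\lambda^kD\otimes D$, and $0<|\lambda|<1$ by \textbf{Mix}. By \eqref{eq:pair}, the functions
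\[
\chi_k=\tau p^2\lambda^k+\tau pr(\lambda\rho)^k+\kappa\rho^k,\qquad k\ge1,
\]
are accessible. Recall that the sequences $(x^k)_{k\ge1}$ and $(kx^k)_{k\ge1}$, for distinct nonzero $x$, are linearly independent. Hence the $\chi_k$ determine the restriction to $\R\setminus\{0\}$ of the positive measure
\[
\tau p^2\delta_\lambda+\tau pr\,\delta_{\lambda\rho}+\kappa\,\delta_\rho .
\]
This restriction has a single atom if and only if $\rho=0$. Otherwise its atom of smallest modulus is $\lambda\rho$. So $\rho$ is determined. The mass at $\lambda$ is $\tau p^2+\kappa\I_{\{\rho=\lambda\}}$, which has a positive derivative in $p$, so $p$ is determined too.

Now let $(\dot p,\dot\rho)$ annihilate the gradients of all $\chi_k$ at $\theta^*$. If $\rho^*\ne0$, the coefficient of $k\rho^{*k}$ gives $\dot\rho=0$, and then that of $\lambda^k$ gives $\dot p=0$. So \textbf{Id} holds. If $\rho^*=0$, then $\chi_2$ gives $\dot p=0$, so \textbf{Id} fails if and only if $\partial_\rho M_g(\theta^*,F)=0$ for all $g$.

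For $p=p^*$ we have $F^1_\theta=F^1$. Also, $\partial_\rho\pi_S\neq0$ at $\rho=0$ exactly when $S$ contains two adjacent points. The products in \eqref{eq:c1} and the constants span a space containing every $g_j$. Hence \textbf{Id} fails if and only if
\begin{equation}\label{eq:dag}
\E\prod_{i\in S}f_i(Y^0_i)=0\quad\text{whenever all }F^1(f_i)=0\text{ and }S\text{ has two adjacent points.}
\end{equation}
If $F^1(f)=F^1(f')=0$, then $F^0(wf)=-F^0(f)$, and so
\[
\E[f(Y^0_1)\mid Y_0^0]=F^0(f)(1-c_0w(Y^0_0)),\qquad \E[f'(Y^0_0)f(Y^0_1)]=(1+c_0)F^0(f)F^0(f').
\]
Since $F^1\neq F^0$, we can choose $f$ with $F^0(f)=1$. Thus \eqref{eq:dag} forces $c_0=-1$. Applied to $(f,f',f)$ at three consecutive times, it then gives $F^1(f'(1+w))=0$ for all $F^1$-centered $f'$. So $1+w$ is $F^1$-a.s.\ constant, that is, $F^1=F^0(\cdot\mid A)$. This is (E2).

Conversely, assume (E2) and let $i,i+1\in S$. The conditional expectation given $Y^0_i$ of the factors before time $i$ is an affine function of $w(Y_i^0)$, and $w$ is $F^1$-a.s.\ constant. Multiplying $f_i$ by this function leaves it $F^1$-centered. The same holds for $f_{i+1}$ and the later factors. So \eqref{eq:dag} reduces to $S=\{i,i+1\}$, where it holds because $c_0=-1$. The absence of regular estimators in case (E2) is proved in Section~\ref{s:lower}.\qed

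\subsection{Proof of Proposition~\ref{pr:proj}}

The function $e_j$ has type $(b_{g_j},0)$. By \textbf{Id}, there are finite combinations $k_1,k_2$ of the $e_j$ of types $((1,0)^\top,0)$ and $((0,1)^\top,0)$. Put $\mathbf k=(k_1,k_2)^\top$. Then $\phi+b^\top\mathbf k$ has type $(b,\phi)$, and $\iota(b,\phi)$ is its projection on $\cN^\perp$.

For every local $g$, the function
\begin{equation}\label{eq:circ}
g^\circ=g-\phi_g-b_g^\top\mathbf k
\end{equation}
has type $(0,0)$, and $g^\circ=g$ in $\cH$ if $g$ already has that type. By the monotone class theorem, every $g^\circ$ lies in the closed span of the $g_j^\circ=e_j-b_{g_j}^\top\mathbf k$. This closed span is therefore $\cN$, which proves the density statement.\qed

\subsection{Proof of Theorems~\ref{th:theta} and~\ref{th:F}}

Write $e=(e_j)_{j\le J}$, $\xi_n=\Sn e$ and $\xi=\mathbb W(e)\sim N(0,\Gamma)$. Note that $\|e_j\|_\infty\le j$. We write $O^\sharp(u_n)$ for a quantity that is $O_\P(C^Ju_n)$ for some $C$. Since $C^J=n^{o(1)}$, we have $O^\sharp(n^{-\eta})=o_\P(1)$.

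\begin{lemma}\label{le:clt}
\begin{enumerate}
\item[(i)] If $g$ has order $m$ and $|g|\le1$, then for every finite set $S$,
\[
\var\sum_{k\in S}g\circ T^k\le Cm|S|,\qquad \big|\E(\Sn g)^2-\|g\|^2\big|\le Cm^2n^{-\eta}.
\]
\item[(ii)] For every constant $C_0$, $\E\Psi(\xi_n)-\E\Psi(\xi)\to0$ uniformly over the maps $\Psi:\R^J\to[0,1]$ with Lipschitz constant at most $C_0^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by summing the bound $|\cov(g,g\circ T^k)|\le C\min\{1,(|k|-m)_+^{-a}\}$.

For (ii), let $\eta_0=(a-1)/20$. Split the sum defining $\xi_n$ into blocks of length $n_1=\lfloor n^{1/2-\eta_0}\rfloor$ separated by gaps of length $n_2=\lfloor n^{1/2-2\eta_0}\rfloor$. We make four successive changes to the characteristic function of $\xi_n$ at $u\in\R^J$. Up to a factor $CJ^C(1+|u|)^3$, their costs are as follows.
\begin{itemize}
\item Deleting the gaps and the incomplete block costs $(n_2/n_1+n_1/n)^{1/2}$, by (i).
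\item Making the blocks independent costs $(n/n_1)n_2^{-a}$, by the covariance inequality for bounded variables.
\item Replacing each block by a Gaussian vector with the same covariance costs $n_1/\sqrt n$. This follows from a third order Taylor expansion, in which the third moment of a block is bounded by its supremum times its variance.
\item Replacing the total covariance by $\Gamma$ costs $n_1^{-\eta}+n_2/n_1+n_1/n$, by (i).
\end{itemize}
So the characteristic functions of $\xi_n$ and $\xi$ differ by at most $CJ^C(1+|u|)^3n^{-\eta}$.

Add to both vectors an independent $N(0,\epsilon^2I)$ vector, with $\epsilon=\exp(-J^{3/2})$. This changes the expectation of $\Psi$ by at most $C_0^J\epsilon\sqrt J\to0$. By Fourier inversion, the two smoothed densities differ everywhere by at most $CJ^C\epsilon^{-J-3}n^{-\eta}$. By Chebyshev's inequality, both smoothed vectors lie in $[-\exp J,\exp J]^J$ with probability tending to one. Their total variation distance is thus at most $\exp(CJ^{5/2})n^{-\eta}+o(1)$, which tends to zero.
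\end{proof}

\noindent\emph{Step 1: the preliminary estimator.} Let $\Delta(\theta)=(\E g_j-M_{g_j}(\theta,F))_{j\le J}$. There is $J_0$ such that, for $J\ge J_0$,
\begin{equation}\label{eq:sep}
B^\top B\ge cI,\qquad |\Delta(\theta)|\ge c|\theta-\theta^*|\quad(\theta\in\Theta).
\end{equation}
Indeed, the rank condition in \textbf{Id} gives the first inequality, and the second in a neighborhood of $\theta^*$. The rest of $\Theta$ is compact, so it is covered by finitely many of the open sets $\{M_{g_j}(\cdot,F)\ne\E g_j\}$.

By \eqref{eq:M}, $M_{g_j}$ and its first two derivatives in $(\theta,F(q_1),\dots,F(q_m))$ are bounded by $C^j$ on $\Theta\times[0,1]^m$. At most $J+J^2$ empirical means enter $\Delta_n$. So Lemma~\ref{le:clt}(i) gives $\sup_\Theta|\Delta_n-\Delta|=O^\sharp(n^{-1/2})$. Since $|\Delta(\tilde\theta_n)|\le2\sup_\Theta|\Delta_n-\Delta|$, we get $\tilde\theta_n-\theta^*=O^\sharp(n^{-1/2})$. A Taylor expansion now yields
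\begin{equation}\label{eq:taylor}
\sqrt n\Delta_n(\tilde\theta_n)=\xi_n-B\sqrt n(\tilde\theta_n-\theta^*)+O^\sharp(n^{-1/2})=O^\sharp(1).
\end{equation}

\noindent\emph{Step 2: the weights.} By Step 1, $\hat B-B$ and $\max_j\|\hat e_j-e_j\|_\infty$ are $O^\sharp(n^{-1/2})$. Replacing $\hat e_j$ by $e_j$ in $\hat\Gamma$ and $\hat\gamma(x)$ therefore costs $O^\sharp(\ell n^{-1/2})$. Truncating the covariance series at lag $\ell$ costs $O^\sharp(\ell^{1-a})$.

For the sampling error, fix $j\le J$ and $|k|\le\ell$. Bracket each $\I_x$ between indicators of open or closed half-lines ending at the quantiles of $F$ of levels $i/N$. Monotonicity and Lemma~\ref{le:clt}(i) give
\[
\E\sup_x\big|(\hat P_n-\E)(g_j\cdot\I_x\circ T^k)\big|\le C\big(N^{-1}+\sqrt{N\ell/n}\big).
\]
With $N=\lceil(n/\ell)^{1/3}\rceil$, the sum over $k$ is $O(n^{-1/15})$. The same bound holds with $\I_q$ or $1$ in place of $g_j$, and terms without $x$ need only Lemma~\ref{le:clt}(i). Hence $\hat\Gamma-\Gamma$ and $\sup_x|\hat\gamma(x)-\gamma(x)|$ are $O^\sharp(n^{-\eta})$.

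The eigenvalues of $\Gamma+I/J$ lie in $[1/J,CJ^4]$. Together with \eqref{eq:sep}, this shows that $K$ and $Q$ have norms at most $C^J$, and that $\hat K-K$ and $\hat Q-Q$ are $O^\sharp(n^{-\eta})$. Since $KB=I$ and $QB=0$, equations \eqref{eq:est} and \eqref{eq:taylor} give, uniformly in $x$,
\begin{equation}\label{eq:lin}
\sqrt n(\hat\theta_n-\theta^*)=K\xi_n+o_\P(1),\qquad
\sqrt n(\check F_n-F)(x)=\Sn\I_x-\gamma(x)^\top Q\xi_n+o_\P(1).
\end{equation}

\noindent\emph{Step 3: finite-dimensional limits.} Fix $(b,\phi)$, and put
\[
\gamma_\phi=(\langle e_j,\phi\rangle)_{j\le J},\qquad c_J=K^\top b-Q\gamma_\phi,\qquad u_J=\phi+c_J^\top e .
\]
By \eqref{eq:KQ}, $B^\top c_J=b$ and $W^{-1}c_J+\gamma_\phi$ lies in the range of $B$. These are the Lagrange conditions, so
\begin{equation}\label{eq:ridge}
c_J\ \text{ minimizes }\ \|\phi+\mathbf c^\top e\|^2+|\mathbf c|^2/J\ \text{ subject to }\ B^\top\mathbf c=b .
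\end{equation}
Comparing with fixed finitely supported $\mathbf c$ and using Proposition~\ref{pr:proj}, we get $\limsup\|u_J\|\le\|\iota(b,\phi)\|$. As $u_J-\iota(b,\phi)\in\cN$, Pythagoras' theorem gives $u_J\to\iota(b,\phi)$ in $\cH$.

Since $\|u_J\|_\infty\le C^J$, Lemma~\ref{le:clt}(i) shows that $\|\Sn u_J-\Sn g\|_2\to\|\iota(b,\phi)-g\|$ for each fixed local $g$. Letting $g$ approach $\iota(b,\phi)$, we obtain $\Sn u_J\rightsquigarrow\mathbb W(\iota(b,\phi))$. This holds jointly for finitely many types, and jointly with $\Sn s$ for any local function $s$ of $(X,Y^0,Y^1)$. Every leading term in \eqref{eq:lin} has the form $\Sn u_J$. In particular, Theorem~\ref{th:theta} is proved.

\medskip\noindent\emph{Step 4: tightness.} Let $d(x,y)=|F(x)-F(y)|$, a totally bounded semimetric. Theorem 7.2 of \citet{Rio} states that the empirical process of a stationary sequence with continuous marginal and strong mixing coefficients $O(k^{-a})$, $a>1$, converges in $\ell^\infty(\R)$ to a Gaussian process that is uniformly continuous for the semimetric of that marginal. Apply it to
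\[
U_i=F(Z_i-)+\zeta_i\big(F(Z_i)-F(Z_i-)\big),
\]
where the $\zeta_i$ are i.i.d.\ uniform and independent of $Z$. The $U_i$ are uniform, and almost surely $\I_x(Z_i)=\I_{F(x)}(U_i)$ for all $x$. So $\Sn\I_x$ is asymptotically $d$-equicontinuous.

For the correction term, use \eqref{eq:ridge} with $b=0$ and $\phi=\I_x-\I_y$. Since $\mathbf c=0$ is admissible, $\|u_J\|\le\|\phi\|$. Therefore
\[
\|(\gamma(x)-\gamma(y))^\top Qe\|^2\le4\|\I_x-\I_y\|^2\le C\sum_{k\ge1}\min\{d(x,y),k^{-a}\}\le Cd(x,y)^{1-1/a}.
\]
Define
\[
\Psi_\epsilon(u)=1\wedge\sup_{d(x,y)\le\epsilon}|(\gamma(x)-\gamma(y))^\top Qu| .
\]
By Dudley's entropy bound, $\E\Psi_\epsilon(\xi)\to0$ as $\epsilon\to0$, uniformly in $J$. The map $\Psi_\epsilon$ is $C^J$-Lipschitz, so Lemma~\ref{le:clt}(ii) gives $\lim_{\epsilon\to0}\limsup_n\E\Psi_\epsilon(\xi_n)=0$. Thus $\sqrt n(\check F_n-F)$ is asymptotically tight. The convergence in Theorem~\ref{th:F} follows from
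\[
\hat F^1_n-F^1=(1+\kappa(\hat\theta_n))(\check F_n-F)+(\kappa(\hat\theta_n)-\kappa^*)D .
\]

\noindent\emph{Step 5: regularity.} For a direction $v=(t,h)$, put
\[
s_i=t^\top\nabla_\theta\log\Pi_{\theta^*}(X_{i-1},X_i)+h(Y^1_i),\qquad S_n=n^{-1/2}\sum_{i=2}^ns_i,
\]
and let $s=s^v$ be the element $s_2$ of $\bar\cH$. The $s_i$ are bounded martingale differences. A Taylor expansion shows that the likelihood ratio $L_n$ of the complete data $(X_i,Y_i^0,Y_i^1)_{1\le i\le n}$ satisfies
\begin{equation}\label{eq:full}
\log L_n=S_n-\|s\|^2/2+o_\P(1),\qquad |\log L_n-S_n|\le C .
\end{equation}
For every local $g$,
\begin{equation}\label{eq:score}
\langle g,s^v\rangle=b_g^\top t+(t^\top\nabla r(\theta^*))(F^1-F^0)(\phi_g)+r^*F^1(h\phi_g).
\end{equation}
Indeed, both sides are the derivative of $\E g$ in the direction $v$. For the right side this is the chain rule. For the left side, differentiate the complete likelihood over the times $-k,\dots,m$ and let $k\to\infty$; the contribution of the initial distribution vanishes by mixing.

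It follows from \eqref{eq:score} that $\langle\iota_\psi,s^v\rangle=\dot\psi(v)$ for every target. By \eqref{eq:full}, Step 3 and Le Cam's third lemma, passing to $\P_{n,v}$ shifts the limit of our estimator by exactly $\dot\psi(v)$. This is regularity.\qed

\subsection{Proof of Proposition~\ref{pr:gain}}

(i) Let $g_{xy}=\I_x\otimes\I_y$ and $b_{xy}=b_{g_{xy}}$. The estimator $\hat\theta^H_n$ of \citet{LV} minimizes
\[
\int\big(\hat P_ng_{xy}-M_{g_{xy}}(\theta,\hat F_n)\big)^2dH(x,y),
\]
and is $\sqrt n$-consistent by their Theorem 2. Expanding its first order condition gives $\sqrt n(\hat\theta_n^H-\theta^*)=\Sn\mathbf k^H+o_\P(1)$, with
\[
\mathbf k^H=\Big(\int b_{xy}b_{xy}^\top\,dH\Big)^{-1}\int b_{xy}(g_{xy}-\phi_{g_{xy}})\,dH .
\]
The matrix is invertible by \eqref{eq:pair}, \textbf{LinInd} and the proof of Theorem~\ref{th:id}(i). The coordinates of $\mathbf k^H$ have types $((1,0)^\top,0)$ and $((0,1)^\top,0)$. Their estimator of $F^1(x)$ is $F^0(x)+(1+\kappa(\hat\theta_n^H))(\hat F_n-F^0)(x)$, with influence function $\I_x/r^*+D(x)\nabla\kappa(\theta^*)^\top\mathbf k^H$. Hence $\sigma_H^2(\psi)=\|g\|^2$ for a gradient $g$ of order two lying in $\iota_\psi+\cN$. This proves (i).

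\medskip
(ii) Let $g$ be any local function of order two. Choose a unit vector $t$ orthogonal to $\nabla(\kappa\rho)(\theta^*)$. By \eqref{eq:pair}, $|b_g^\top t|\le C|V_1(g)|$. Let $\bar g$ be $g$ minus its projection in $L^2(F^1\otimes F^1)$ on the sums of functions of one variable. The measure $V_1$ vanishes on such sums, and its density with respect to $F^0\otimes F^0$ has squared $L^2$ norm $\varphi^2/(1-\varphi^2)$. So, for $\varphi\le1/2$,
\[
|b_g^\top t|\le C|V_1(\bar g)|\le C\varphi\|\bar g\|_{L^2(F^0\otimes F^0)}\le C\varphi\|\bar g\|_{L^2(F^1\otimes F^1)} .
\]
The variable $u=X_1X_2\bar g(Y^1_1,Y^1_2)$ is uncorrelated with every function that omits $Y_1^1$ or $Y^1_2$. Thus
\[
\langle g,u\rangle=\|u\|^2=\P(X_1=X_2=1)\|\bar g\|^2_{L^2(F^1\otimes F^1)},
\]
and $\|g\|\ge\|u\|\ge c|b_g^\top t|/\varphi$. Since $(\kappa,\kappa\rho)$ are coordinates, $t^\top\nabla\kappa(\theta^*)\ne0$. Both lower bounds follow.

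For the upper bound, consider $\I_x(z_1)\I_x(z_{1+k})$ for $k=1,2$. By \eqref{eq:pair}, their vectors $b_g$ tend to $D(x)^2\nabla(\kappa\rho^k)(\theta^*)$ as $\varphi\to0$. These limits form a basis because $\rho^*\ne0$. So each target has a gradient of order three that stays uniformly bounded. Since $\alpha^{Y^0}(k)\le\varphi^k$, its norm in $\cH$ stays bounded too.\qed

\subsection{Proof of Theorem~\ref{th:opt}}\label{s:lower}

Fix a direction $v$. Let $\sigma_v$ be the projection of $s^v$ on $\cH$, and let $\Lambda_n=\E[S_n\mid Z_1^n]$. By the Azuma and Jensen inequalities, all moments and exponential moments of $S_n$ and $\Lambda_n$ are bounded uniformly in $n$.

\subsubsection{The variance bound}

The first lemma says that the whole sample carries no more information than local functions do. The proof treats $\Lambda_n$ itself as a local function in a much longer sample.

\begin{lemma}\label{le:score}
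For every local $g$, $\limsup_n\|\Lambda_n-\Sn g\|_2\le\|\sigma_v-g\|$. In particular, $\|\Lambda_n\|_2\to\|\sigma_v\|$ and $\Lambda_n\rightsquigarrow\mathbb W(\sigma_v)$, jointly for finitely many $v$.
\end{lemma}

\begin{proof}
Choose $q$ with $a(1-2/q)>1$. By Davydov's inequality, two variables that are bounded in $L^q$ and separated by a time gap $k$ have covariance at most $Ck^{-a(1-2/q)}$. Also $\cov(\Lambda_n,s_i)=0$ for $i>n$. Hence
\[
\langle\Lambda_n,\sigma_v\rangle=\sum_{i\in\mathbb Z}\cov(\Lambda_n,s_i)=\sqrt n\,\E\Lambda_n^2+O(1).
\]
Let $N=n+\lceil\sqrt n\rceil$. The same inequality gives $\sum_{l\ge1}|\cov(\Lambda_n,\Lambda_n\circ T^{lN})|\to0$. Split a long sum of shifts of $\Lambda_n$ into the $N$ residue classes modulo $N$, and apply the triangle inequality. This yields $\|\Lambda_n\|^2\le N(\E\Lambda_n^2+o(1))$. By the Cauchy--Schwarz inequality, $\limsup\E\Lambda_n^2\le\|\sigma_v\|^2$.

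Finally, $\E[\Lambda_n\Sn g]=\E[S_n\Sn g]\to\langle\sigma_v,g\rangle$ and $\E(\Sn g)^2\to\|g\|^2$. Expanding the square proves the inequality. The other claims follow by letting $g\to\sigma_v$.
\end{proof}

\begin{lemma}\label{le:tangent}
Under {\rm\textbf{Id}} and {\rm\textbf{Dom}}, every $\iota_\psi$ lies in the closure of the linear space $\{\sigma_v\}$.
\end{lemma}

\begin{proof}
We first prove that, for bounded $\phi$ and local $g$,
\begin{equation}\label{eq:two}
\|\phi\|^2\le C\var_F(\phi),\qquad \var_F(\phi_g)\le C\|g\|^2 .
\end{equation}
In case (b), Doeblin's condition makes $\varrho(k)$ decay geometrically. So $\sum\varrho(k)<\infty$ in both cases, and the first inequality follows from \eqref{eq:pair} and $F^0\le F/p^*$.

In case (a), take $t=0$ and $h=\phi_g-F^1(\phi_g)$ in \eqref{eq:score}. This gives $r^{*2}\var_{F^1}(\phi_g)\le\|g\|^2$, and the second inequality follows from $F\le CF^1$.

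In case (b), let $g$ have order $m$ and put $\Phi=\sum_{k=0}^{n-m}g\circ T^k$. Let $\mathcal O$ be generated by $(X_i,Y^0_i,Y_i^1)$ for odd $i$. Given $\mathcal O$, the triples at even times are independent, and the law of each even $Z_i$ is at least $cF$. Let $\Phi_i(z)$ be the conditional expectation given $\mathcal O$ of $\Phi$ with $Z_i$ replaced by $z$. Projecting on sums of functions of one even variable gives
\[
\var(\Phi\mid\mathcal O)\ge\sum_{i\text{ even}}\var(\Phi_i(Z_i)\mid\mathcal O)\ge c\sum_{i\text{ even}}\var_F(\Phi_i).
\]
For even $i$ with $m\le i\le n-m$, the function $z\mapsto\E[\E(X_i\mid\mathcal O)\Phi_i(z)]$ equals $r^*\phi_g$ up to a constant. By Jensen's inequality, $r^{*2}\var_F(\phi_g)\le\E\var_F(\Phi_i)$. Take expectations in the last display, divide by $n$ and let $n\to\infty$. This proves \eqref{eq:two}.

Now let $u\in\cH$ be orthogonal to every $\sigma_v$, and let local functions $f_l$ converge to $u$. By \eqref{eq:two}, the $F$-centered versions of $\phi_{f_l}$ converge in $L^2(F)$ to some $\phi$. By \eqref{eq:score} with $t=0$, $\phi$ is $F^1$-a.e.\ constant. Since $F\ll F^1$, we get $\phi=0$. By \eqref{eq:score} with $h=0$, it follows that $b_{f_l}\to0$. Then \eqref{eq:circ} and \eqref{eq:two} give $f_l^\circ\to u$. So $u\in\cN$, and $u$ is orthogonal to $\iota_\psi$.
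\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:opt}(i).} Let $\hat\psi_n$ be regular and put $\zeta_n=\sqrt n(\hat\psi_n-\psi^*)$. Along a subsequence, $(\zeta_n,S_n)\rightsquigarrow(\zeta,S)$. Let $f$ be smooth and bounded, with bounded derivative. By regularity, \eqref{eq:full} and Le Cam's third lemma, for all real $\epsilon$,
\[
\E f(\zeta+\epsilon\dot\psi(v))=\E\big[f(\zeta)\exp(\epsilon S-\epsilon^2\|s\|^2/2)\big].
\]
Differentiating at $\epsilon=0$ and using Lemma~\ref{le:score}, we obtain
\begin{equation}\label{eq:CR}
|\dot\psi(v)\,\E f'(\zeta)|=\lim|\E[f(\zeta_n)S_n]|=\lim|\E[f(\zeta_n)\Lambda_n]|\le\|f(\zeta)\|_2\,\|\sigma_v\| .
\end{equation}
We may suppose $\var\zeta<\infty$. Take $f(y)=N\arctan((y-\E\zeta)/N)$ and let $N\to\infty$. This gives $\langle\iota_\psi,\sigma_v\rangle^2\le\var(\zeta)\|\sigma_v\|^2$. By Lemma~\ref{le:tangent} we can let $\sigma_v\to\iota_\psi$.\qed

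\medskip\noindent\emph{End of the proof of Theorem~\ref{th:id}.} Inequality \eqref{eq:CR} uses only \textbf{Mix}. In case (E2), take $h=0$ and $t=-(r^*,p^*)^\top$, which is the direction $\partial_\rho$. Then $b_g^\top t=0$ for all $g$ and $t^\top\nabla r(\theta^*)=0$, so $\sigma_v=0$ by \eqref{eq:score}. With $f=\arctan$ and $\psi=\alpha$ or $\beta$, the left side of \eqref{eq:CR} would be positive. So no regular estimator exists.\qed

\subsubsection{The minimax bound}

Assume now that $Y^0$ is absolutely regular. This means that the total variation distance $\beta^{Y^0}(k)$ between the law of $((Y^0_i)_{i\le0},(Y^0_i)_{i\ge k})$ and the product of its two marginals tends to zero.

Fix $\epsilon\in(0,1)$ and a local $g$ with $\|\sigma_v-g\|\le\epsilon$. Put $u=s-g$ and $R_n=\Sn u$. By Lemma~\ref{le:score}, the observations say little about the mean of $R_n$. The next lemma shows that this stays true when everything outside the sample is revealed. The reason is that a long poisoned run separates the past of the gold standard from its future.

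\begin{lemma}\label{le:outside}
Let $\mathcal G_n$ be generated by $Z_1^n$ and by $(X_i,Y^0_i,Y^1_i)$ for $i\notin\{1,\dots,n\}$. Then
\[
\limsup_n\E\big|\E[R_n\mid\mathcal G_n]\big|\le C\epsilon,
\]
where $C$ depends only on $\theta^*$.
\end{lemma}

\begin{proof}
Removing a bounded number of times at either end of the sample changes $R_n$ by $o(1)$ in $L^2$. For $j,k\in\{0,1\}$, with the convention $0^0=1$, let
\[
\omega_{jk}=\limsup_n\ \sup_{|f|\le1}\big|\E[(X_0)^j(X_{n+1})^kf(Z_1^n)R_n]\big|<\infty .
\]
Lemma~\ref{le:score} gives $\omega_{00}\le\epsilon$. The chain $X$ is reversible, so $\E[X_0\mid(X_i)_{i\ge1},Y^0,Y^1]=\alpha^*+\rho^*X_1$. Substitute this in $\omega_{1k}$. In the term containing $X_1$ we have $Z_1=Y^1_1$. After time $1$ is removed from $R_n$, the variable $Y_1^1$ can be integrated out of $f$. By stationarity,
\[
\omega_{1k}\le\alpha^*\omega_{0k}+|\rho^*|\omega_{1k}.
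\]
The same argument applies at the right end. Hence $\omega_{11}\le\epsilon/(1-|\rho^*|)^2$.

Fix integers $k\le N$ and let $n>2N+2$. For $i\le N$ and $j>n-N$, let $\Omega_{ij}$ be the event that the first string of $k$ consecutive ones in $X_1^n$ ends at $i$ and the last one starts at $j$. These events are disjoint. Their union has probability at least $1-\epsilon_N$, where $\epsilon_N\to0$ as $N\to\infty$ for fixed $k$. Put
\[
O=(X_l,Y^1_l)_{l\le i\text{ or }l\ge j},\qquad O'=(Y^0_l)_{l\le i-k\text{ or }l\ge j+k}.
\]
The event $\Omega_{ij}$ depends only on $O$. On this event, any $\mathcal G_n$-measurable $f$ with $|f|\le1$ is a function of $(Z_{i+1}^{j-1},O,O')$.

Apply absolute regularity three times, to the two parts of $O'$ and the block between them. The law of $(O',(Y^0_l)_{i<l<j})$ is then within $3\beta^{Y^0}(k)$ of the product of its marginals. By the coupling lemma of \citet{Be}, there is a copy $O''$ of $O'$ that is independent of $(Y^0_l)_{i<l<j}$ and satisfies $\P(O''\ne O')\le3\beta^{Y^0}(k)$. We construct it so that $(Y^0,O'')$ is independent of $(X,Y^1)$. Replace $O'$ by $O''$ in $f$ on each $\Omega_{ij}$. The total probability that this changes $f$ is at most $3\beta^{Y^0}(k)$.

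Given $(O,O'')$, on $\Omega_{ij}$, the triples at times $i<l<j$ have their stationary law conditioned on $X_i=X_j=1$. That event has probability tending to $r^{*2}$. So the conditional expectation of the modified $f$ times $R_n$, with $R_n$ restricted to these times, is at most $\omega_{11}/r^{*2}+o(1)$ in absolute value. Summing over $(i,j)$ and bounding the exceptional events by the Cauchy--Schwarz inequality, we get
\[
\limsup_n\sup_f|\E[fR_n]|\le\frac{\omega_{11}}{r^{*2}}+\|u\|\Big(\sqrt{\epsilon_N}+2\sqrt{3\beta^{Y^0}(k)}\Big).
\]
Let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{lemma}\label{le:lan}
Under $\P$, $\ \log(d\P_{n,v}/d\P_{n,0})=\Lambda_n-\|\sigma_v\|^2/2+o_\P(1)$.
\end{lemma}

\begin{proof}
Split the sample into $N=\lceil1/\epsilon\rceil$ consecutive blocks of length $\lfloor n/N\rfloor$. Let $R^{(l)}$ be $N^{-1/2}$ times the analogue of $R_n$ for block $l$, and let $R=\sum_lR^{(l)}$. Then $\|R-R_n\|_2\to0$. The $R^{(l)}$ converge jointly to independent $N(0,\|u\|^2/N)$ variables. Their second moments converge too, so their squares are uniformly integrable.

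Let $f$ be a complex function of $Z_1^n$ with $|f|\le1$, and put $\Phi(y)=\E[fe^{iyR}]$. For each $l$,
\[
\big|e^{iyR}-e^{iy(R-R^{(l)})}-iyR^{(l)}e^{iyR}\big|\le3\min\{|yR^{(l)}|,|yR^{(l)}|^2\}.
\]
Inserting this in $\Phi'(y)=i\sum_l\E[fR^{(l)}e^{iyR}]$ gives
\begin{align*}
\big|\Phi'(y)+y\|u\|^2\Phi(y)\big|\le{}&\sum_l\big|\E[fe^{iy(R-R^{(l)})}R^{(l)}]\big|+|y|\,\E\Big|\sum_l(R^{(l)})^2-\|u\|^2\Big|\\
&+3\sum_l\E\big[|R^{(l)}|\min\{|yR^{(l)}|,|yR^{(l)}|^2\}\big].
\end{align*}
Let $n\to\infty$ with $y$ in a fixed bounded interval. By Lemma~\ref{le:outside} applied to each block, the first term is at most $C\epsilon\sqrt N+o(1)$. By the Gaussian limit and the bound $\|u\|\le2\|s\|+1$, the other two are at most $CN^{-1/2}+o(1)$. These bounds are uniform in $f$ and $y$. Integrating the differential inequality gives
\[
\limsup_n\ \sup_f\big|\Phi(y)-e^{-y^2\|u\|^2/2}\,\E f\big|\le C\sqrt\epsilon .
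\]
Put $\tau^2=\|s\|^2-\|\sigma_v\|^2$. Then $0\le\|u\|^2-\tau^2\le\epsilon^2$, and $\limsup\|R-(S_n-\Lambda_n)\|_2\le\epsilon$ by Lemma~\ref{le:score}. Since $\epsilon$ is arbitrary, for every $y$,
\[
\E\big|\E[e^{iy(S_n-\Lambda_n)}\mid Z_1^n]-e^{-y^2\tau^2/2}\big|\to0 .
\]
So the conditional law of $S_n-\Lambda_n$ converges weakly, in probability, to $N(0,\tau^2)$. Exponential moments are bounded, hence $\E[e^{S_n-\Lambda_n}\mid Z_1^n]\to e^{\tau^2/2}$ in probability. By \eqref{eq:full} and uniform integrability, $\E|L_n-e^{S_n-\|s\|^2/2}|\to0$. Therefore
\[
\frac{d\P_{n,v}}{d\P_{n,0}}=\E[L_n\mid Z_1^n]=e^{\Lambda_n-\|\sigma_v\|^2/2}+o_\P(1).\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:opt}(ii).} We have $\dot\psi(v)=\langle\iota_\psi,\sigma_v\rangle$ for all targets, so $\sigma_v$ determines $v$. By Lemmas~\ref{le:score} and~\ref{le:lan}, the experiments $(\P_{n,v})_v$ are locally asymptotically normal, indexed by the linear subspace $\{\sigma_v\}$ of $\cH$. In this setting, Theorems 3.11.2 and 3.11.5 of \citet{VW} give the convolution and minimax statements for a centered Gaussian law. Its variance is the squared norm of the representer of $\dot\psi$ in the closure of the index space. By Lemma~\ref{le:tangent}, this representer is $\iota_\psi$.\qed

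\medskip\noindent\emph{Proof of Theorem~\ref{th:opt}(iii).} Refine the partition by the thresholds appearing in $\psi$ and in $g_1,\dots,g_{J_0}$, with $J_0$ as in \eqref{eq:sep}. Replacing each value by its cell gives a poisoning model on a finite alphabet. It satisfies \textbf{Mix}, \textbf{Id} and \textbf{Dom}(a), and its gold standard is absolutely regular if $Y^0$ is. Its local alternatives come from the $\P_{n,v}$ with $h$ constant on cells. Each of its gradients for $\psi$ is also a gradient for $\psi$ in the original model, so its variance bound is at least $\|\iota_\psi\|^2$. It remains to apply (i) and (ii) to this model.\qed

\end{document}
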